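# Pathwidth Governs the Mixing of Metropolis and Multiple-try Metropolis Algorithms for Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Metropolis–Hastings (MH) and multiple-try Metropolis (MTM) algorithms are known to mix rapidly for high-dimensional Bayesian variable selection when the posterior is unimodal and concentrated on one model. This excludes the weak signals and collinear covariates that make sampling worthwhile. We prove rapid mixing with no assumption on modality, signal strength or the eigenvalues of the design. If the conditional independence graph of $p$ Gaussian covariates has pathwidth $w$, then MH and MTM have relaxation time $p^{O(w)}$ under a standard sparsity prior. The bound holds simultaneously for all $k$-sparse signals once the sample size is of order $k^3w\log p$, and the samplers do not use the graph. A lower bound matches the exponent, up to a constant factor, for every graph of bounded degree. Thus bounded pathwidth characterizes the graph classes on which mixing is always polynomial. We also show that a non-decreasing locally balanced weight function has this guarantee for every number of trials if and only if it is bounded.

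## 1 Introduction

Markov chain Monte Carlo (MCMC) is the usual way to quantify uncertainty in Bayesian variable selection. The samplers in common use add, delete or swap covariates, and their reliability is measured by the mixing time.

Yang, Wainwright and Jordan [24] proved rapid mixing of such an MH algorithm in high dimensions. They assume a restricted eigenvalue condition and a separation between strong and negligible coefficients, which together make the posterior unimodal. Informed samplers mix faster under similar conditions [26, 5]. Warm-start bounds [1, 5] tolerate further modes when these have negligible mass and the chain starts away from them.

Two other lines of work relax these assumptions separately. Specially designed algorithms sample spike-and-slab posteriors at every signal-to-noise ratio. The first to use a sample size sublinear in $p$ needs $k^3\,\mathrm{polylog}(p)$ observations and the restricted isometry property [13], and later work lowers the sample size for random sensing ensembles [14, 15]. For ill-conditioned designs, Kelner et al. [10] show that a preconditioned Lasso estimates the signal when the conditional independence graph is known and has small treewidth. Neither line bounds the mixing time of the standard samplers.

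Our starting point is the work of Chang, Lee, Luo, Sang and Zhou [4] on the MTM algorithm [17]. They introduced locally balanced weights for MTM (see also [25, 8]) and obtained a mixing time bound that improves linearly in the number of trials. Their theorem assumes unimodality. Their experiments go further, to multimodal posteriors from autoregressive designs and to spatial clustering on a tree. In the multimodal experiments the weight $\min\{1,u\}$ does well and $\max\{1,u\}$ does poorly, and they leave the analysis of multimodal targets open.

Autoregressive designs and tree partitions share a feature: a few covariates separate the others into conditionally independent groups. We show that this feature can replace unimodality. Our contributions are as follows.

1) We prove that MH, and MTM with any bounded non-decreasing balancing function, mix in polynomial time from every initial model when the design has bounded pathwidth (Theorem 1). To our knowledge, this is the first rapid mixing theorem for these samplers in high dimensions that needs neither an eigenvalue condition nor a signal strength condition.

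2) We show that every unbounded non-decreasing balancing function can make MTM exponentially slow in the number of trials, already at pathwidth one (Theorem 2).

3) We prove a lower bound for all weight functions and all numbers of trials. It identifies pathwidth as the exponent of the relaxation time (Theorem 3 and Corollary 1).

## 2 Preliminary

### 2.1 Notation and model

Write $[p]=\{1,\dots,p\}$ and $\triangle$ for the symmetric difference. The letter $C$ denotes absolute constants that may change from line to line. The data follow
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathsf N(0,\sigma^2I_n),\qquad \sigma>0,$$
and $S$ is the support of $\beta$. We allow two kinds of design.

* *Random design.* The rows of $X$ are i.i.d. $\mathsf N(0,\Sigma)$ and independent of $\varepsilon$, where $\Sigma$ is positive definite.
* *Fixed design.* The matrix $X$ is deterministic of rank $p$, and $\Sigma=X^\top X/n$.

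The *precision graph* $H$ on $[p]$ joins $i\ne j$ when $(\Sigma^{-1})_{ij}\neq0$.

The model space is $\mathcal X=\{\gamma\subset[p]:|\gamma|\le s\}$, with $s\le p/2$. We use the prior of [24, 4]: a $g$-prior with parameter $G>0$ on the coefficients, the scale-invariant prior on the noise variance, and model probabilities proportional to $p^{-\kappa|\gamma|}$ with $\kappa\ge0$. Let $R(\gamma)$ be the residual sum of squares of model $\gamma$ divided by $n$, and put
$$a=\frac{y^\top y}{nG},\qquad \omega=p^\kappa\sqrt{1+G},\qquad \lambda=\log\omega .$$
The posterior on $\mathcal X$ [4, Appendix B.1] can be written as
$$\pi(\gamma)\propto e^{-\lambda|\gamma|-\ell(\gamma)},\qquad \ell(\gamma)=\frac n2\log\{a+R(\gamma)\}.\tag{1}$$
Usually $\omega$ is a power of $p$. The main experiment of [4] has $\kappa=2$ and $G=p^3$, so $\omega\approx p^{7/2}$.

For a $\pi$-reversible kernel $\mathbf P$, let
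$$\mathcal E_{\mathbf P}(f)=\frac12\sum_{\gamma,\gamma'}\pi(\gamma)\mathbf P(\gamma,\gamma')\{f(\gamma)-f(\gamma')\}^2,\qquad \mathrm{Gap}(\mathbf P)=\inf_f\frac{\mathcal E_{\mathbf P}(f)}{\mathrm{Var}_\pi(f)}.$$
The relaxation time is $\mathrm{Gap}(\mathbf P)^{-1}$. The mixing time $t_{\rm mix}$ is the first time at which the lazy chain $(\mathbf P+\mathbf I)/2$ is within $1/4$ of $\pi$ in total variation from every initial state. By [16, Chapter 12],
$$t_{\rm mix}\le\big\lceil 2\,\mathrm{Gap}(\mathbf P)^{-1}\log(4/\pi_{\min})\big\rceil,\qquad \pi_{\min}=\min_\gamma\pi(\gamma).\tag{2}$$

### 2.2 Multiple-try Metropolis algorithm

When $|\gamma|<s$, the proposal $\mathbf K$ flips one uniformly chosen coordinate. When $|\gamma|=s$, it deletes a uniformly chosen variable with probability $1/2$. Otherwise it draws $j$ uniformly from $[s]$ and swaps $j$ uniformly chosen included variables with $j$ uniformly chosen excluded ones. This differs from the proposal of [4] only at the size limit, where they swap a single pair. Whenever $\mathbf K(\gamma,\gamma')>0$,
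$$\min\{\mathbf K(\gamma,\gamma'),\mathbf K(\gamma',\gamma)\}\ge p^{-|\gamma\triangle\gamma'|-1}.\tag{3}$$

A balancing function is a positive function on $(0,\infty)$ with $h(u)=uh(1/u)$. As in [4], all balancing functions in this paper are non-decreasing. The associated weight is
$$W(\gamma'\mid\gamma)=h\!\left(\frac{\pi(\gamma')\mathbf K(\gamma',\gamma)}{\pi(\gamma)\mathbf K(\gamma,\gamma')}\right).$$

> **Algorithm 1** (one MTM iteration from $\gamma$).
>
> *Step 1.* Draw $N$ independent trials from $\mathbf K(\gamma,\cdot)$. Let $W_+$ be the sum of their weights $W(\cdot\mid\gamma)$.
>
> *Step 2.* Choose one trial $\gamma'$ with probability proportional to its weight.
>
> *Step 3.* Draw $N-1$ independent reference states from $\mathbf K(\gamma',\cdot)$. Let $W_-$ be the sum of $W(\cdot\mid\gamma')$ over these states and $\gamma$.
>
> *Step 4.* Move to $\gamma'$ with probability $\min\{1,W_+/W_-\}$.

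The resulting kernel $\mathbf P_N$ is $\pi$-reversible [17, 4], and $\mathbf P_1$ is the MH kernel.

**Proposition 1.** *If $h$ is bounded and $c_h=\sup h/h(1)$, then $\mathcal E_{\mathbf P_N}\ge\mathcal E_{\mathbf P_1}/c_h$ for every $N$.*

For example, $c_h=1$ for $\min\{1,u\}$ and $c_h=2$ for $u/(1+u)$.

### 2.3 Layouts of the precision graph

For $L\subset[p]$, let $\partial L$ be the set of vertices of $L$ that have a neighbor outside $L$. The pathwidth $\mathrm{pw}(H)$ equals the least $w$ for which some ordering of $[p]$ has $|\partial L|\le w$ for all its initial segments $L$ [12]. We need only a local version of this property.

A *layout of width $w$* for a nonempty set $V\subset[p]$ is a chain
$$\emptyset=L_0\subset L_1\subset\dots\subset L_{|V|}=[p]\qquad\text{with}\qquad |L_t\cap V|=t,\quad|\partial L_t|\le w .$$

**Proposition 2.** *Every nonempty $V\subset[p]$ has a layout of width $\mathrm{pw}(H)$. It also has one of width $(\mathrm{tw}(H)+1)\log_2|V|$, where $\mathrm{tw}$ denotes treewidth.*

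Both propositions are elementary and are proved in Appendix A.1.

## 3 Main result

### 3.1 A mixing time bound without unimodality

Define the approximation error of a model by
$$\Delta(\gamma)=\min\{(\beta-b)^\top\Sigma(\beta-b):\ \mathrm{supp}(b)\subset\gamma\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k,w\ge1$ be integers and $m=20000\,kw$. Under either kind of design, suppose that*

*(i) every nonempty set of at most $s$ vertices of $H$ has a layout of width $w$, which is the case if $\mathrm{pw}(H)\le w$;*

*(ii) $\omega\ge(3000p)^{10/3}$;*

*(iii) $3m\le s\le p/2$ and $n\ge Cs\log\omega$.*

*Then, with probability at least $1-1/p$, the following statements hold simultaneously for all $\beta$ with $|S|\le k$, all $N\ge1$ and all bounded balancing functions $h$.*

*(a) With $\eta=\sqrt{k^3w(\log\omega)/n}$,*
$$\mathrm{Gap}(\mathbf P_N)^{-1}\le c_h\,\omega^{Cw(1+\eta)},\qquad t_{\rm mix}\le c_h\,n\,\omega^{Cw(1+\eta)}.$$

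*(b) The set*
$$\mathcal A=\Big\{\gamma:\ |\gamma|\le m,\ \ \Delta(\gamma)\le160\,(\sigma^2+a)\frac{m\log\omega}{n}\Big\}$$
*has posterior probability at least $1-1/p$. From every initial model, the lazy chain reaches $\mathcal A$ in expected time at most $c_h\,n\,\omega^{Cw}$.*

In particular, suppose that $\omega=p^{O(1)}$, $s=O(kw)$ and $n\ge Ck^3w\log\omega$. Then the relaxation time is $p^{O(w)}$.

*Remark 1.* The bounds in (a) do not depend on the values of the nonzero entries of $\beta$ or $\Sigma^{-1}$. Coefficients may lie exactly at the detection threshold, and correlations may be arbitrarily close to one. The posterior can be multimodal even when $w=1$. In Appendix B.1 the empty model is a local mode of exponentially small mass. In Appendix B.2, applied to a path, there are two modes of mass $\omega^{-o(1)}$ at Hamming distance $k$.

*Remark 2.* Part (b) needs a sample size that is only linear in $k$. The cubic sample size is used to mix among the models of $\mathcal A$.

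*Sketch of the proof.* Appendix A gives the details. Adding a variable never worsens the fit, so it lowers $\pi$ by at most a factor $\omega$. The chain can therefore imitate any move of $O(w)$ variables at a cost $\omega^{O(w)}$. We find a suitable move in each of three regions.

* A model with more than $m$ variables has many separated blocks that contain no true variable. Replacing a suitable block by its boundary increases $\pi$.
* For a small model that fits poorly, the unexplained signal is an orthogonal sum of $O(k)$ pieces, each spanned by at most $3w$ variables. Adding the variables of a suitable piece increases $\pi$.
* Inside $\mathcal A$, we sweep a separator across the graph and follow a different model on each side of it.

In the first two regions we sum over all candidate moves before bounding the sampling error. The error is then paid once and shared among the moves.

The sweep uses the complementary-state encoding of Jerrum and Sinclair [9], which has been combined with width parameters for spin systems and graph polynomials [2, 6, 7]. Those targets factorize exactly over a graph. Ours does not, because the sample covariance is not Markov and the noise variance is integrated out. The orthogonal decomposition is related to the sparse Cholesky factors and dictionaries of [10, 11]. Averaging over separated exchanges is familiar from the analysis of local search [19].

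### 3.2 Choice of the weight function

The unimodal theory of [4] applies to every non-decreasing balancing function, under a restriction on $N$. For multimodal targets, boundedness is exactly what gives a guarantee for all $N$.

**Theorem 2.** *Let $h$ be an unbounded balancing function. Fix $N\ge1$, an even $p$, a size limit $3\le s\le p/2$, and hyperparameters satisfying Condition (ii). For every sufficiently large $n$, there are a random design with tridiagonal $\Sigma^{-1}$ and a signal with $|S|=2$ such that, with probability at least $1-1/p$,*
$$\mathrm{Gap}(\mathbf P_N)\le6\cdot2^{-N}.$$

The proof is in Appendix B.1. The theorem covers $\sqrt u$ and $\max\{1,u\}$. It makes rigorous the trapping mechanism suggested in [4, Appendix B.4], in which a reference state of very large weight forces a rejection. Together with Theorem 1, it supports the recommendation of $\min\{1,u\}$ made there.

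### 3.3 Necessity of small pathwidth

**Theorem 3.** *Fix a graph $H_0$ on $[k]$ with maximum degree $d_0\ge1$ and pathwidth $w$. Let $p\to\infty$ with Conditions (ii) and (iii) in force, $G\to\infty$ and $n/\log\omega\to\infty$. There are random designs and $k$-sparse signals with the following properties.*

* *The precision graph is $H_0$ together with isolated vertices, and the eigenvalues of $\Sigma$ lie in $[1,2]$.*
* *With probability tending to one, every $\pi$-reversible kernel $\mathbf P$ that moves only along transitions of $\mathbf K$ satisfies*
$$\mathrm{Gap}(\mathbf P)^{-1}\ge\omega^{\,w/(4d_0)-o(1)}.$$

The proof is in Appendix B.2. The bound applies to MTM with any weight function and any number of trials, and to informed MH. For graphs of bounded degree, Theorems 1 and 3 show that the worst-case relaxation time is $\omega^{\Theta(\mathrm{pw}(H_0))}$. A design with condition number two can therefore be much harder for these samplers than an arbitrarily ill-conditioned one.

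**Corollary 1.** *Consider a class of graphs closed under taking subgraphs and adding isolated vertices. In the regime of Theorem 3, a bound $\mathrm{Gap}(\mathbf P_1)^{-1}\le\omega^{O(1)}$ holds with probability tending to one, with a common exponent for all sparse signals and all precision graphs in the class, if and only if the class has bounded pathwidth.*

*Proof.* Sufficiency is Theorem 1. A class of unbounded pathwidth has every tree as a minor [21]. A minor of maximum degree three is also a topological minor, so the class contains a subdivision of every complete binary tree. These subdivisions have degree at most three and unbounded pathwidth. Now apply Theorem 3. ∎

## 4 Applications and discussion

**Autoregressive designs.** An autoregression of order $w$ has pathwidth at most $w$, whether or not it is stationary. The dependent and block-dependent covariances in [4] have $w=1$. So does the Gaussian random walk, on which the Lasso can require $\Omega(\sqrt p)$ observations to recover a two-sparse signal [10]. When $\Sigma^{-1}$ is tridiagonal, our proof uses single flips only, so Theorem 1 also holds for the exact proposal of [4] (Remark 3).

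**Graphs of small treewidth.** By Proposition 2, Theorem 1 applies with $w=\lceil(\mathrm{tw}(H)+1)\log_2s\rceil$. The exponent then grows only logarithmically in the size limit.

**Change points and spatial clustering.** Root a tree on $p=n$ locations. Let $X_{ij}=1$ if $i$ is $j$ or a descendant of $j$, and $X_{ij}=0$ otherwise. A model containing the root describes a mean that is constant on the clusters obtained by cutting edges, as in [18], here with a $g$-prior. Since $X^{-1}$ takes differences along edges, $H$ joins only siblings and parent–child pairs. Its treewidth is at most the maximum degree of the tree. For a path, which is the change-point model, $w=1$ and the mixing time is polynomial for all jump sizes and segment lengths.

**Discussion and future work.** The constants in Theorem 1 are large and do not cover the sample sizes simulated in [4]. We do not know whether $k^3$ is the right order for the sample size in part (a), or how far Condition (ii) can be weakened. Our bound is uniform in $N$ but does not improve with $N$. The improvement in the spectral gap is at most a factor $N$ [20], and it remains open which multimodal posteriors attain it.

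## References

[1] Y. Atchadé. Approximate spectral gaps for Markov chain mixing times in high dimensions. *SIAM J. Math. Data Sci.*, 2021.

[2] N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 2005.

[3] D. Bienstock and P. Seymour. Monotonicity in graph searching. *J. Algorithms*, 1991.

[4] H. Chang, C. J. Lee, Z. T. Luo, H. Sang and Q. Zhou. Rapidly mixing multiple-try Metropolis algorithms for model selection problems. *NeurIPS*, 2022. arXiv:2207.00689.

[5] H. Chang and Q. Zhou. Dimension-free relaxation times of informed MCMC samplers on discrete spaces. arXiv:2404.03867.

[6] M. Bordewich and R. Kang. Subset Glauber dynamics on graphs, hypergraphs and matroids of bounded tree-width. *Electron. J. Combin.*, 2014.

[7] M. Dyer, C. Greenhill and H. Müller. Counting independent sets in graphs with bounded bipartite pathwidth. *Random Structures Algorithms*, 2021.

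[8] P. Gagnon, F. Maire and G. Zanella. Improving multiple-try Metropolis with local balancing. *J. Mach. Learn. Res.*, 2023.

[9] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[10] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021. arXiv:2106.09207.

[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892.

[12] N. Kinnersley. The vertex separation number of a graph equals its path-width. *Inform. Process. Lett.*, 1992.

[13] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

[14] S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

[15] I. Lee, X. Xu and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.

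[16] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[17] J. Liu, F. Liang and W. Wong. The multiple-try method and local optimization in Metropolis sampling. *J. Amer. Statist. Assoc.*, 2000.

[18] Z. T. Luo, H. Sang and B. Mallick. A Bayesian contiguous partitioning method for learning clustered latent variables. *J. Mach. Learn. Res.*, 2021.

[19] N. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete Comput. Geom.*, 2010.

[20] F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

[21] N. Robertson and P. Seymour. Graph minors. I. Excluding a forest. *J. Combin. Theory Ser. B*, 1983.

[22] N. Robertson and P. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 1986.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

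[24] Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.*, 2016.

[25] G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 2020.

[26] Q. Zhou, J. Yang, D. Vats, G. Roberts and J. Rosenthal. Dimension-free mixing for high-dimensional Bayesian variable selection. *J. R. Stat. Soc. Ser. B*, 2022.

# Appendices

Appendix A proves Propositions 1 and 2 and Theorem 1. Appendix B proves Theorems 2 and 3.

## A A separator method for the mixing time bound

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\gamma\ne\gamma'$. Condition on the first trial being $\gamma'$, and draw the reference states from $\mathbf K(\gamma',\cdot)$. Exchangeability of the trials gives
$$\mathbf P_N(\gamma,\gamma')=N\,\mathbf K(\gamma,\gamma')\,\mathbb E\!\left[\frac{W(\gamma'\mid\gamma)}{\max\{W_+,W_-\}}\right]\ge\frac{\mathbf K(\gamma,\gamma')\,W(\gamma'\mid\gamma)}{\sup h}.$$
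Monotonicity and the balancing identity imply $h(u)\ge h(1)\min\{1,u\}$. Hence $\mathbf P_N(\gamma,\gamma')\ge\mathbf P_1(\gamma,\gamma')/c_h$. ∎

*Proof of Proposition 2.* For the first claim, take an optimal ordering of $[p]$. For $1\le t<|V|$, let $L_t$ be the initial segment that ends at the $t$-th element of $V$.

For the second claim, list the vertices recursively, starting with $O=[p]$. If $|O\cap V|\le1$, append $O$ as a single piece. Otherwise, there are at most $\mathrm{tw}(H)+1$ vertices whose removal splits $O$ into components that each contain at most half of $O\cap V$ [22]. Append these separator vertices one at a time, then process the components in turn.

After each piece, the boundary of the listed set lies in the separators of the unfinished calls. There are at most $\log_2|V|$ such calls. Each piece contains at most one element of $V$, so the listed sets include a layout of the required width. ∎

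### A.2 Population and sample geometry

Regard $X_1,\dots,X_p,\varepsilon$ as a basis of an abstract inner product space with
$$\langle X_i,X_j\rangle=\Sigma_{ij},\qquad\langle X_j,\varepsilon\rangle=0,\qquad\|\varepsilon\|^2=\sigma^2.$$
Each element determines a vector in $\mathbb R^n$, namely the same linear combination of the data columns and the noise. Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product of these vectors divided by $n$.

Put $\mathcal V_\Gamma=\mathrm{span}\{X_j:j\in\Gamma\}$, and let $\Pi_\Gamma$ be the orthogonal projection onto $\mathcal V_\Gamma$ for $\langle\cdot,\cdot\rangle$. With $Z=\sum_j\beta_jX_j$ and $Y=Z+\varepsilon$,
$$R(\gamma)=\min_{v\in\mathcal V_\gamma}\|Y-v\|_n^2,\qquad\Delta(\gamma)=\|Z-\Pi_\gamma Z\|^2 .$$

We use the following Markov property.

**(M)** *Suppose that $O\cap B=\emptyset$ and that every neighbor of $O$ lies in $O\cup B$. Then, for $u\in\mathcal V_O$, the vector $u-\Pi_Bu$ is orthogonal to $X_j$ for all $j\notin O$.*

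To see this, put $\Omega=\Sigma^{-1}$. The regression of $X_O$ on $X_{O^c}$ has coefficient matrix $-(\Omega_{OO})^{-1}\Omega_{OO^c}$, whose columns outside $B$ vanish. Thus $\Pi_{O^c}u=\Pi_Bu$.

Set
$$\rho=\log(3000p),\qquad\delta_d=\sqrt{4.2\,d\rho/n},\qquad\tau^2=\sigma^2+a,\qquad\vartheta=160\,m\lambda/n .$$
Condition (ii) says that $\lambda\ge10\rho/3$. We take the constant in Condition (iii) large enough that $\delta_{2s}\le0.01$ and $\vartheta\le1/16$. In this notation,
$$\mathcal A=\{\gamma:|\gamma|\le m,\ \Delta(\gamma)\le\vartheta\tau^2\}.$$

**Lemma 1.** *With probability at least $1-1/p$, for all integers $m\le d\le2s$, all $\Gamma$ with $|\Gamma|\le d$ and all $u,v\in\mathcal V_\Gamma+\mathbb R\varepsilon$,*
$$|\langle u,v\rangle_n-\langle u,v\rangle|\le\delta_d\|u\|\|v\|.\tag{4}$$

*Proof.* Since $2s\le p$ and both forms are symmetric, it suffices to treat $|\Gamma|=d$ and unit vectors $u=v$. We use the Chernoff bound
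$$\mathbb P(|\chi_n^2/n-1|\ge t)\le2e^{-nt^2/(4+4t)}.$$

For random design, $n\|u\|_n^2\sim\chi_n^2$ for each fixed unit vector $u$. The unit sphere has a $0.001$-net with at most $2001^{d+1}$ points. The norm of a symmetric form is at most $1/0.998$ times the largest absolute value of its quadratic form on this net [23, Chapter 4]. Taking $t=0.998\delta_d$ bounds the total failure probability by
$$\sum_{d\ge m}2p^d\,2001^{d+1}e^{-1.03d\rho}\le4002\sum_{d\ge m}e^{-0.03d\rho}\le1/p.$$

For fixed design, write $u=u_0+c\varepsilon$ with $u_0\in\mathcal V_\Gamma$. Then
$$\big|\|u\|_n^2-1\big|=\big|2c\langle u_0,\varepsilon\rangle_n+c^2(\|\varepsilon\|_n^2-\sigma^2)\big|\le\sqrt{Q_\Gamma/n}+\big|\|\varepsilon\|_n^2/\sigma^2-1\big|,$$
where $Q_\Gamma\sim\chi_d^2$ is the squared Euclidean length of the projection of $\varepsilon/\sigma$ onto the columns in $\Gamma$. We have $\mathbb P(Q_\Gamma>3d\rho)\le5^{d/2}e^{-1.2d\rho}$. The last term exceeds $0.3\sqrt{m\rho/n}$ with probability at most $2e^{-0.02m\rho}$. Since $\sqrt3+0.3<\sqrt{4.2}$, a union bound finishes the proof. ∎

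The event in Lemma 1 does not involve $\beta$. The rest of Appendix A is deterministic on this event.

### A.3 Imitating moves of several variables

For an integer $b\ge1$, define
$$\mathcal D_b(f)=\sum_{\substack{\gamma,\gamma'\in\mathcal X\\|\gamma\triangle\gamma'|\le b}}\min\{\pi(\gamma),\pi(\gamma')\}\,\{f(\gamma)-f(\gamma')\}^2 .$$

**Lemma 2.** *For every $f$, we have $\mathcal D_b(f)\le\omega^{6b}\,\mathcal E_{\mathbf P_1}(f)$.*

*Proof.* Join $\gamma$ to $\gamma'$ as follows. Add the elements of $\gamma'\setminus\gamma$ one at a time while the size is below $s$. If the size reaches $s$ with $j\ge1$ elements still missing, then the current model has $s-|\gamma'|+j\ge j$ elements outside $\gamma'$. In that case, swap $j$ of them for the missing elements. Finally, delete the remaining elements of $\gamma\setminus\gamma'$ one at a time.

This path has at most $b$ edges. Each of its states contains $\gamma$ or $\gamma'$ and is contained in $\gamma\cup\gamma'$. Since $\ell$ is non-increasing under inclusion, each state has mass at least $\omega^{-b}\min\{\pi(\gamma),\pi(\gamma')\}$. By (3), each edge $(z,z')$ of the path satisfies
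$$\pi(z)\mathbf P_1(z,z')\ge p^{-b-1}\omega^{-b}\min\{\pi(\gamma),\pi(\gamma')\}.$$
Both $\gamma$ and $\gamma'$ are within Hamming distance $b$ of $z$, so a given edge is used by at most $(p+1)^{2b}$ pairs. By Cauchy–Schwarz,
$$\mathcal D_b(f)\le2b\,p^{b+1}\omega^b(p+1)^{2b}\,\mathcal E_{\mathbf P_1}(f)\le\omega^{6b}\,\mathcal E_{\mathbf P_1}(f).\qquad∎$$

### A.4 Ascent outside $\mathcal A$

**Lemma 3.** *For each $\gamma\in\mathcal X\setminus\mathcal A$, there is $g(\gamma)\in\mathcal X$ with*
$$|\gamma\triangle g(\gamma)|\le102w,\qquad\pi(g(\gamma))\ge4p^{\,|\gamma\triangle g(\gamma)|+1}\,\pi(\gamma).$$

*Proof.* Let $v\in\mathcal V_\gamma$ be a least squares fit and put $e=Y-v$, so that $R(\gamma)=\|e\|_n^2$.

**Case 1: $d=|\gamma|>m$.** Put $r=100w$ and take a layout $(L_t)$ for $\gamma$. For $1\le i\le\lfloor d/r\rfloor$, define
$$I_i=L_{ir}\setminus L_{(i-1)r},\qquad O_i=I_i\setminus\partial L_{ir},\qquad B_i=\partial L_{(i-1)r}\cup\partial L_{ir}.$$
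Every neighbor of $O_i$ lies in $O_i\cup B_i$. A vertex of $O_i$ is not in $L_{jr}$ when $j<i$, and it has no neighbor outside $L_{jr}$ when $j\ge i$. Hence $O_i\cap B_j=\emptyset$ for all $i,j$.

Keep only the indices $i$ with $I_i\cap S=\emptyset$. Since $d/r>200k$, their number $J$ satisfies
$$J\ge d/r-1-k\ge0.99\,d/r .$$
For each such $i$, let $v_i$ be the part of the linear combination $v$ that involves variables of $O_i$, and set
$$U_i=v_i-\Pi_{B_i}v_i,\qquad U=\sum_iU_i,\qquad\gamma_i=(\gamma\setminus I_i)\cup B_i .$$
Then $v-U_i\in\mathcal V_{\gamma_i}$, so $R(\gamma_i)\le\|e+U_i\|_n^2$.

The vector $e+U_i$ and the vectors $U_j$ with $j\ne i$ involve no variable of $O_i$. By (M), they are orthogonal to $U_i$. It follows that
$$\|U\|^2=\sum_i\|U_i\|^2,\qquad\langle e,U\rangle=-\|U\|^2 .$$

All these vectors lie in $\mathcal V_\Gamma+\mathbb R\varepsilon$, where $\Gamma=\gamma\cup S\cup\bigcup_iB_i$ has size at most $d+k+d/100\le1.015d$. Applying (4) with $\delta=\delta_{|\Gamma|}$ gives
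$$\begin{aligned}\sum_i\{R(\gamma_i)-R(\gamma)\}&\le2\langle e,U\rangle_n+\sum_i\|U_i\|_n^2\\&\le-(1-\delta)\|U\|^2+2\delta\|e\|\|U\|\\&\le\frac{\delta^2\|e\|^2}{1-\delta}\le\frac{\delta^2R(\gamma)}{(1-\delta)^2}.\end{aligned}$$
Choose $i$ to minimize $R(\gamma_i)$. Using $\log(1+x)\le x$,
$$\ell(\gamma_i)-\ell(\gamma)\le\frac{n\delta^2}{2(1-\delta)^2J}\le\frac{2.1\cdot1.015}{0.99^3}\,r\rho\le220\,w\rho .$$
Moreover, $|\gamma_i|\le d-98w$ and $|\gamma\triangle\gamma_i|\le102w$. By (1),
$$\log\frac{\pi(\gamma_i)}{\pi(\gamma)}\ge98w\lambda-220w\rho\ge106\,w\rho .$$
Thus $g(\gamma)=\gamma_i$ has the required properties.

**Case 2: $|\gamma|\le m$ and $\Delta=\Delta(\gamma)>\vartheta\tau^2$.** Take a layout $(L_t)$ for $V=\gamma\cup S$. Let $J=\lceil|V|/w\rceil\le2m/w$, and let $M_i=L_{\min\{iw,|V|\}}$ for $0\le i\le J$. Define
$$\Gamma_i=(V\cap M_i)\cup\bigcup_{j\le i}\partial M_j,\qquad T_i=\big(V\cap(M_i\setminus M_{i-1})\big)\cup\partial M_{i-1}\cup\partial M_i .$$
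The sets $\Gamma_i$ increase from $\emptyset$ to a superset of $V$, and $|T_i|\le3w$. Put
$$D=Z-\Pi_\gamma Z\in\mathcal V_V,\qquad D_i=(\Pi_{\Gamma_i}-\Pi_{\Gamma_{i-1}})D .$$
The $D_i$ are orthogonal and sum to $D$.

We claim that $D_i\in\mathcal V_{T_i}$. This vector is a linear combination of the vectors $X_j-\Pi_{\Gamma_{i-1}}X_j$ with $j\in\Gamma_i\setminus\Gamma_{i-1}$. Each such $j$ belongs to $T_i$. It lies outside $M_{i-1}$, because $\partial M_i\cap M_{i-1}\subset\partial M_{i-1}$. Since $\partial M_{i-1}\subset\Gamma_{i-1}\subset M_{i-1}$, property (M) with $O=[p]\setminus M_{i-1}$ gives $\Pi_{\Gamma_{i-1}}X_j=\Pi_{\partial M_{i-1}}X_j$. This proves the claim.

Let $\delta=\delta_{4m}$. Then $\delta^2\le6m\lambda/n$, and so $5\delta^2\sigma^2\le\Delta/5$. Since $D$ is orthogonal to $\varepsilon$ and $\mathcal V_\gamma$, we have $\langle e,D\rangle=\|D\|^2=\Delta$. By (4),
$$(1-\delta)\|e\|^2\le R(\gamma)\le\|\varepsilon+D\|_n^2\le(1+\delta)(\sigma^2+\Delta).\tag{5}$$
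The claim gives $R(\gamma\cup T_i)\le\|e-D_i\|_n^2$. Therefore
$$\begin{aligned}\sum_i\{R(\gamma)-R(\gamma\cup T_i)\}&\ge2\langle e,D\rangle_n-\sum_i\|D_i\|_n^2\\&\ge(1-\delta)\Delta-2\delta\|e\|\sqrt\Delta\\&\ge(1-\delta)\Delta-\Delta/4-5\delta^2(\sigma^2+\Delta)\ge\Delta/2 .\end{aligned}$$
Some term of this sum is at least $w\Delta/(4m)$. By (5), $a+R(\gamma)\le2(\tau^2+\Delta)$. For the corresponding $i$,
$$\ell(\gamma)-\ell(\gamma\cup T_i)\ge\frac{nw}{16m}\cdot\frac{\Delta}{\tau^2+\Delta}\ge\frac{nw\vartheta}{32m}=5w\lambda .$$
Set $g(\gamma)=\gamma\cup T_i$, which has size at most $m+3w\le s$. Then $|\gamma\triangle g(\gamma)|\le3w$ and
$$\log\frac{\pi(g(\gamma))}{\pi(\gamma)}\ge2w\lambda\ge6w\rho,$$
which suffices. ∎

### A.5 Mixing inside $\mathcal A$

**Lemma 4.** *Let $\gamma,\gamma'\in\mathcal A$, and let $L\subset[p]$ have boundary $B=\partial L$ with $|B|\le w$. Define*
$$z=(\gamma'\cap L)\cup(\gamma\setminus L)\cup B,\qquad z'=(\gamma\cap L)\cup(\gamma'\setminus L)\cup B .$$
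*Then $z,z'\in\mathcal X$ and $\pi(\gamma)\pi(\gamma')\le\omega^{Cw(1+\eta)}\,\pi(z)\pi(z')$.*

*Proof.* Both models have size at most $2m+w\le3m\le s$. By (M), the spaces $(I-\Pi_B)\mathcal V_L$ and $(I-\Pi_B)\mathcal V_{L^c}$ are orthogonal. Hence, for $\Gamma\supset B$, the projection $\Pi_\Gamma$ is the sum of $\Pi_B$, a projection determined by $\Gamma\cap L$, and a projection determined by $\Gamma\setminus L$. Consequently,
$$\Pi_z+\Pi_{z'}=\Pi_{\gamma\cup B}+\Pi_{\gamma'\cup B}\succeq\Pi_\gamma+\Pi_{\gamma'}.\tag{6}$$
Applying (6) to $Z$ gives $\Delta(z)+\Delta(z')\le2\vartheta\tau^2$.

Define $\xi\in\mathcal V_{[p]}$ by $\langle\xi,u\rangle=\langle\varepsilon,u\rangle_n$ for all $u\in\mathcal V_{[p]}$. Put
$$Q(u)=\|u\|^2+2\langle\varepsilon,u\rangle_n,\qquad Q_n(u)=\|u\|_n^2+2\langle\varepsilon,u\rangle_n .$$
For any model $\Gamma$,
$$F(\Gamma):=\min_{u\in Z+\mathcal V_\Gamma}Q(u)=\|(I-\Pi_\Gamma)(Z+\xi)\|^2-\|\xi\|^2,$$
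$$R(\Gamma)-\|\varepsilon\|_n^2=\min_{u\in Z+\mathcal V_\Gamma}Q_n(u).$$
Applying (6) to $Z+\xi$ gives
$$F(z)+F(z')\le F(\gamma)+F(\gamma').\tag{7}$$

Now let $\Gamma$ be one of $\gamma,\gamma',z,z'$, and let $\delta=\delta_{4m}\le\sqrt\vartheta$. By (4), on $Z+\mathcal V_\Gamma$ we have $|Q(u)-Q_n(u)|\le\delta\|u\|^2$, and both functions lie between
$$\tfrac12\|u\|^2-4\delta^2\sigma^2\qquad\text{and}\qquad\tfrac32\|u\|^2+4\delta^2\sigma^2 .$$
Since $\Delta(\Gamma)\le2\vartheta\tau^2$, both minima have absolute value at most $7\vartheta\tau^2$, and both minimizers satisfy $\|u\|^2\le22\vartheta\tau^2$. The two minima therefore differ by at most $22\vartheta^{3/2}\tau^2$.

Let $\hat\tau^2=a+\|\varepsilon\|_n^2\ge0.99\tau^2$. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we obtain
$$\Big|\ell(\Gamma)-\frac n2\log\hat\tau^2-\frac{nF(\Gamma)}{2\hat\tau^2}\Big|\le Cn\vartheta^{3/2}\le Cw\lambda\eta .$$
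Combine this with (7), (1) and $|z|+|z'|\le|\gamma|+|\gamma'|+2w$. ∎

**Lemma 5.** *For every $f$,*
$$\sum_{\gamma,\gamma'\in\mathcal A}\pi(\gamma)\pi(\gamma')\{f(\gamma)-f(\gamma')\}^2\le\omega^{Cw(1+\eta)}\,\mathcal D_{2w+1}(f).$$

*Proof.* Fix one layout for every nonempty set of size at most $2m$. For $\gamma\ne\gamma'$, let $(L_t)$ be the layout fixed for $V=\gamma\cup\gamma'$. Let $z_t,z_t'$ be the models of Lemma 4 for $L=L_t$. Then $z_0=\gamma$, $z_{|V|}=\gamma'$ and $|z_{t-1}\triangle z_t|\le2w+1$.

Let $t^*\in\{t-1,t\}$ index the one of $z_{t-1},z_t$ with smaller mass. By Cauchy–Schwarz and Lemma 4, the left side is at most
$$p\,\omega^{Cw(1+\eta)}\sum_{\gamma\ne\gamma'}\sum_t\pi(z'_{t^*})\min\{\pi(z_{t-1}),\pi(z_t)\}\{f(z_{t-1})-f(z_t)\}^2 .$$

We count the triples $(\gamma,\gamma',t)$ that produce given values of $(z_{t-1},z_t,z'_{t^*})$. There are at most $2p$ choices of $(t,t^*)$. The two sets
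$$(\gamma'\cap L_{t^*})\cup(\gamma\setminus L_{t^*})\qquad\text{and}\qquad(\gamma\cap L_{t^*})\cup(\gamma'\setminus L_{t^*})$$
arise from $z_{t^*}$ and $z'_{t^*}$ by deleting at most $w$ elements each, which leaves at most $(p+1)^{2w}$ choices. Their union is $V$, and $V$ determines the layout. The two sets and $L_{t^*}$ then determine $\gamma$ and $\gamma'$.

The multiplicity is thus at most $2p(p+1)^{2w}$. Summing $\pi(z'_{t^*})$ over its possible arguments contributes a factor of at most one, and the lemma follows. ∎

### A.6 Proof of Theorem 1

By Lemma 3, for every $\gamma'\in\mathcal X$,
$$\sum_{\gamma\notin\mathcal A:\ g(\gamma)=\gamma'}\pi(\gamma)\le\pi(\gamma')\sum_{j\ge1}\binom pj\frac1{4p^{j+1}}\le\frac{\pi(\gamma')}{2p}.\tag{8}$$
Summing over $\gamma'$ gives $\pi(\mathcal A)\ge1-1/(2p)$.

Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Lemma 3 and (8) give
$$\begin{aligned}\|f\|_\pi&\le\|f1_{\mathcal A}\|_\pi+\|(f-f\circ g)1_{\mathcal A^c}\|_\pi+\|(f\circ g)1_{\mathcal A^c}\|_\pi\\&\le\|f1_{\mathcal A}\|_\pi+\mathcal D_{102w}(f)^{1/2}+\tfrac12\|f\|_\pi .\end{aligned}$$
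Hence
$$\|f\|_\pi^2\le8\|f1_{\mathcal A}\|_\pi^2+8\,\mathcal D_{102w}(f).\tag{9}$$

*Part (a).* Subtract from $f$ its conditional mean on $\mathcal A$. Then $\|f1_{\mathcal A}\|_\pi^2$ equals the left side of Lemma 5 divided by $2\pi(\mathcal A)\ge1$. By (9), Lemma 5, Lemma 2 and Proposition 1,
$$\mathrm{Var}_\pi(f)\le\|f\|_\pi^2\le c_h\,\omega^{Cw(1+\eta)}\,\mathcal E_{\mathbf P_N}(f).$$
This is the bound on the spectral gap.

Next, $a\le a+R(\gamma)\le a(1+G)$ and $1+G\le\omega^2$, so any two models have posterior ratio at most $\omega^{n+s}$. Also $|\mathcal X|\le\omega^s$. Therefore $\log(1/\pi_{\min})\le3n\lambda$, and (2) gives the mixing time bound.

*Part (b).* If $f$ vanishes on $\mathcal A$, then (9), Lemma 2 and Proposition 1 give $\mathcal E_{\mathbf P_N}(f)\ge\alpha\|f\|_\pi^2$ with $\alpha^{-1}=c_h\omega^{Cw}$. The restriction of the lazy kernel to $\mathcal A^c$ is thus positive semidefinite with norm at most $1-\alpha/2$. From any initial model, the probability of avoiding $\mathcal A$ up to time $t$ is at most
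$$\min\{1,\ \pi_{\min}^{-1/2}(1-\alpha/2)^t\}.$$
Summing over $t$ bounds the expected hitting time by $Cn\lambda/\alpha$. ∎

*Remark 3.* Suppose that $\Sigma^{-1}$ is tridiagonal, and use the layouts that come from the natural ordering of $[p]$. In Case 1 of Lemma 3, every boundary is then contained in $\gamma$, so $g(\gamma)\subset\gamma$. Every other pair of models used in Lemmas 3 and 5 has a union of size at most $3m\le s$. We may therefore restrict $\mathcal D_b$ to pairs with $|\gamma\cup\gamma'|\le s$, for which the paths in Lemma 2 contain no swap. Theorem 1 then holds for any proposal that gives probability at least $1/(2p)$ to each admissible single flip.

## B Lower bounds

### B.1 Proof of Theorem 2

Let $\sigma=1$ and $q=p/2+1$. Let $\zeta_1,\dots,\zeta_p$ be independent standard Gaussian vectors in $\mathbb R^n$. For $t>0$, define the columns
$$X_j=\sum_{i\le j}t_i\zeta_i,\qquad t_1=1,\quad t_q=t,\quad t_i=t^2\ \text{ otherwise}.$$
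Each row of $X$ is a Gaussian random walk, so $\Sigma^{-1}$ is tridiagonal. Take $X\beta=(X_q-X_{q-1})/t=\zeta_q$. The response $y=\zeta_q+\varepsilon$ does not depend on $t$. Choose $u>1$ with $h(u)\ge N2^Nh(1)$.

Let $R_0=R(\emptyset)$. Let $R_1$ and $R_2$ be the residual mean squares from regressing $y$ on $\zeta_1$ and on $(\zeta_1,\zeta_q)$, respectively. As $n\to\infty$, we have $(R_0,R_2,a)\to(2,1,2/G)$ in probability and $n\log(R_0/R_1)\to\chi_1^2$ in distribution. Also $\mathbb P(\chi_1^2\ge2\lambda)\le1/\omega$. For large $n$, with probability at least $1-2/\omega$,
$$\Big(\frac{a+R_0}{a+R_1}\Big)^{n/2}<\omega,\qquad\Big(\frac{a+R_0}{a+R_2}\Big)^{n/2}>u\omega^2 .$$

Fix such an $n$ and let $t\to0$. Almost surely, $R(\{j\})\to R_1$ for all $j$, and $R(\{i,j\})\to R_2$ for $i<q\le j$. For small $t$, with probability at least $1-1/p$,
$$\pi(\{j\})<\pi(\emptyset)\ \text{ for all }j,\qquad\pi(\{i,j\})>u\,\pi(\emptyset)\ \text{ for all }i<q\le j .$$

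Start Algorithm 1 at $\emptyset$. All the relevant proposal probabilities equal $1/p$, so $W_+\le Nh(1)$. Whichever singleton is selected, each reference state adds a variable from the opposite half of $[p]$ with probability $1/2$. If any of them does, then $W_-\ge h(u)$ and the acceptance probability is at most $2^{-N}$.

The chain therefore leaves $\emptyset$ with probability at most $2^{1-N}+2^{-N}$. Since $\pi(\emptyset)\le1/2$, using the indicator of $\emptyset$ as a test function gives $\mathrm{Gap}(\mathbf P_N)\le6\cdot2^{-N}$. ∎

### B.2 Proof of Theorem 3

Let $S=[k]$, $\sigma=1$ and $\theta=1/(4d_0)$. Let $\mathbf L$ be the Laplacian of $H_0$, and set
$$\Sigma^{-1}=(I_k-\theta\mathbf L)\oplus I_{p-k},\qquad\beta_j=\sqrt{2\lambda/n}\quad(j\in S).$$
Since $0\preceq\mathbf L\preceq2d_0I$, the eigenvalues of $\Sigma$ lie in $[1,2]$. For $T\subset S$, write $\bar T=S\setminus T$, and let $c(T)$ be the number of edges between $T$ and $\bar T$.

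**Step 1: models inside $S$.** The formula for a Gaussian conditional covariance gives
$$\frac n2\Delta(T)=\lambda\,\mathbf 1^\top(I-\theta\mathbf L_{\bar T\bar T})^{-1}\mathbf 1\ge\lambda\,\mathbf 1^\top(I+\theta\mathbf L_{\bar T\bar T})\mathbf 1=\lambda\{|\bar T|+\theta c(T)\}.$$
Equality holds for $T=\emptyset$, because $\mathbf L\mathbf 1=0$.

The space $\mathcal V_S+\mathbb R\varepsilon$ has fixed dimension, so the sample and population inner products on it differ by $O_P(n^{-1/2})$. Hence
$$n\{R(T)-\|\varepsilon\|_n^2\}=n\Delta(T)+o_P(\lambda).$$
Since $a+\|\varepsilon\|_n^2\to1$ in probability and $\lambda/n\to0$, we get $\ell(T)-\ell(S)=n\Delta(T)/2+o_P(\lambda)$. With probability tending to one,
$$\frac{\pi(T)}{\pi(S)}\le\omega^{-\theta c(T)+o(1)}\quad\text{for all }T\subset S,\qquad\frac{\pi(\emptyset)}{\pi(S)}=\omega^{o(1)}.\tag{10}$$

**Step 2: the other variables.** Let $J\subset[p]\setminus S$ with $T\cup J\in\mathcal X$. The columns in $J$ are standard Gaussian and independent of $(X_S,y)$. Therefore $R(T\cup J)/R(T)$ is a product of $|J|$ independent $\mathrm{Beta}((\nu-1)/2,1/2)$ variables, each with $\nu\ge n-s\ge0.99n$. For large $n$, the moment of order $-n/4$ of such a variable is
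$$\frac{\Gamma(\nu/2)\,\Gamma((\nu-1)/2-n/4)}{\Gamma((\nu-1)/2)\,\Gamma(\nu/2-n/4)}=(1+o(1))\sqrt{\frac{\nu}{\nu-n/2}}\le2,$$
where $\Gamma$ is the gamma function. By (1),
$$\frac{\pi(T\cup J)}{\pi(T)}\le\omega^{-|J|}\Big\{\frac{R(T)}{R(T\cup J)}\Big\}^{n/2}.$$
Condition (ii) then gives, for $j_0\ge1$,
$$\mathbb E\sum_{|J|\ge j_0}\sqrt{\frac{\pi(T\cup J)}{\pi(T)}}\le\sum_{j\ge j_0}(2p\,\omega^{-1/2})^j\le\omega^{-j_0/5}.$$
Apply Markov's inequality to each of the $2^k$ sets $T$, first with $j_0=1$ and then with $j_0=s-k\ge10k$. With probability tending to one,
$$\pi\{\gamma:\gamma\cap S=T\}\le2\pi(T)\quad\text{for all }T\subset S,\qquad\pi\{\gamma:|\gamma|=s\}\le\omega^{-k}.\tag{11}$$
Together, (10) and (11) show that $\pi(\emptyset)$ and $\pi(S)$ are both $\omega^{-o(1)}$.

**Step 3: a barrier.** We claim that every sequence $\emptyset=T_0,T_1,\dots,T_q=S$ of subsets of $S$ with $|T_i\setminus T_{i-1}|\le1$ has a term with $c(T_i)\ge w$. We use the uncrossing argument of Bienstock and Seymour [3].

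Suppose that a counterexample of length $q$ exists. Among those of this length, choose one that minimizes $\sum_ic(T_i)$ and, subject to this, $\sum_i|T_i|$. For each $i\ge1$, we have $c(T_{i-1}\cup T_i)\ge c(T_i)$, since otherwise we could replace $T_i$ by the union. Submodularity of $c$ then gives $c(T_{i-1}\cap T_i)\le c(T_{i-1})$. Replacing $T_{i-1}$ by the intersection yields another counterexample, so minimality forces $T_{i-1}\subset T_i$.

The sequence thus orders the vertices of $H_0$, and its initial segments satisfy $|\partial T_i|\le c(T_i)<w$. This contradicts $\mathrm{pw}(H_0)=w$.

**Step 4: the bottleneck.** Let $\mathcal T$ be the family of subsets of $S$ that can be reached from $\emptyset$ by single flips while keeping $c<w$. Let $\mathcal B=\{\gamma:\gamma\cap S\in\mathcal T\}$. Then $\emptyset\in\mathcal B$, and $S\notin\mathcal B$ by Step 3.

A transition out of $\mathcal B$ is either a swap, which ends at a model of size $s$, or a single flip that ends at a model with $c(\gamma\cap S)\ge w$. The stationary flow into a set is at most its mass. By (10) and (11),
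$$\mathcal E_{\mathbf P}(1_{\mathcal B})\le\omega^{-k}+2^{k+1}\omega^{-\theta w+o(1)},\qquad\mathrm{Var}_\pi(1_{\mathcal B})\ge\pi(\emptyset)\pi(S)=\omega^{-o(1)}.$$
Since $k$ is fixed and $\theta w\le k$, we conclude that $\mathrm{Gap}(\mathbf P)\le\omega^{-w/(4d_0)+o(1)}$. ∎
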